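# Minimax Variable Selection for Matrix Linear Regression with Collinear Predictors: Least Squares Is Not Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2021) select predictors of a $p\times q$ matrix response by sparsity-restricted least squares, assuming sparse eigenvalues bounded away from zero. We determine how far their signal and eigenvalue conditions can be relaxed, for fixed designs and Gaussian errors with covariance $\Sigma$ across the response entries. The answer involves the usual eigenvalue-type constant $\lambda$ and a new design constant $\gamma\ge\lambda$, which is at least of order $\sqrt\lambda$ when the active predictors are well conditioned. Suppose that $\tau\ge2$ of $d$ predictors are active, $d\ge2\tau$ is large, $n\gtrsim\tau\log d$ and $\gamma\le\sqrt{\lambda/8}$. Over designs with these constants, the minimax value of $n\min_j\|B_j^\star\|_F^2$ for exact selection is of order
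$$\frac{\|\Sigma\|_F\sqrt{\log d}}{\gamma}+\frac{\|\Sigma\|\log d}{\lambda}.$$
Least squares requires the same expression with $\lambda$ in place of $\gamma$. As $\lambda\to0$, it can therefore lose a factor of order $\sqrt{pq/\log d}$. An exhaustive comparison of models by quadratic tests attains the optimal rate. We also find the threshold of each individual design in which any $2\tau$ columns are independent, up to a factor of order $\tau^4\log d$.

**Keywords:** Best subset selection, Collinearity, Matrix linear regression, Minimax lower bound, Variable selection

## 1. Introduction

In imaging genetics, an image with thousands of entries is regressed on a large number of genetic markers. Nearby markers are often almost linearly dependent, so several small sets of markers can explain the image nearly equally well. Hao et al. (2021) proposed the sparsity-restricted least squares (SRLS) estimator for this setting and studied its screening and selection properties. Their theory requires sparse eigenvalues bounded away from zero, and they cautioned that the method may fail under strong collinearity. We ask how much of that failure is unavoidable.

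For a scalar response, least squares is the benchmark under collinearity. Wainwright (2009) analyzed it for Gaussian designs. Guo et al. (2020) showed that on a fixed design it succeeds once the scaled squared signal exceeds a multiple of $\sigma^2\log d/\lambda$, where $\lambda$ is the constant defined in Section 2.2. Roy et al. (2023) refined their margin condition, and Gao and Aragam (2025) established minimax optimality for dependent Gaussian designs.

For multiple responses, Kolar et al. (2011) and Butucea et al. (2023) studied selection thresholds in normal means models, where there is no collinearity. Tang and Nehorai (2010) treated general designs with independent Gaussian coefficients. The closest precedent for our finding comes from array processing. There, least squares estimates of directions of arrival are inefficient as the number of snapshots grows, and reweighting restores efficiency (Stoica and Nehorai, 1990; Viberg and Ottersten, 1991). Those results concern asymptotic variances in a fixed parametric model.

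Our results are nonasymptotic, and they allow arbitrary coefficient matrices and any nonsingular $\Sigma$.

(i) We find the minimax selection rate under collinearity, up to absolute constants. It depends on a second design constant, which plays no role for a scalar response.

(ii) We find the corresponding rate for SRLS. It is optimal under the eigenvalue condition of Hao et al. (2021), but can be polynomially worse without it.

(iii) We characterize the threshold of an individual design, up to factors that do not depend on $pq$, $\Sigma$ or the degree of collinearity.

The weakness of least squares has a geometric explanation. Two models may be separated by one tiny principal angle and several large ones. The signal can lie along the tiny angle. The large angles then carry only noise, accumulated over all $pq$ entries, yet least squares gives them the most weight.

Section 2 defines the design constants and the procedure. Section 3 states the upper and lower bounds, and Section 4 gives two examples. The Appendix contains the proofs.

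## 2. Methods

### 2.1 Model and least squares

We observe $Y_i=\sum_{j=1}^d x_{ij}B_j^\star+U_i\in\mathbb R^{p\times q}$ for $i=1,\dots,n$. Writing the vectorized responses as rows gives
$$Y=XB+U,$$
where $X=(x_{ij})/\sqrt n$ and the $j$th row of $B$ is $b_j=\sqrt n\,\mathrm{vec}(B_j^\star)$. Let
$$\mathcal M^\star=\{j:b_j\ne0\},\qquad \tau^\star=|\mathcal M^\star|,\qquad \beta_{\min}^2=n\min_{j\in\mathcal M^\star}\|B_j^\star\|_F^2 .$$
We assume the following throughout.

(A1) The rows of $U$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular.

(A2) $\tau^\star\le\tau\le d/2$. The design is fixed, its columns have unit norm, and any $2\tau$ of them are linearly independent.

A *model* is a set $S\subseteq\{1,\dots,d\}$ with $|S|\le\tau$. Let $V_S$ be the span of its columns, $P_S$ the projection onto $V_S$, and $\mathrm{RSS}(S)=\|Y-P_SY\|_F^2$. SRLS at level $k$ returns a model $\hat{\mathcal M}_k$ of size $k$ that minimizes RSS. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c$ and $C$ denote positive absolute constants.

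### 2.2 Two measures of collinearity

For models $S,T$ and a nonempty set $J\subseteq S\setminus T$, define
$$\lambda(S,T,J)=\min\|X(u-v)\|^2,\qquad \gamma(S,T,J)=\min\|X(u-v)\|\,\|X(u+v)\|. \tag{1}$$
Both minima are over $u$ supported on $S$ and $v$ supported on $T$, subject to $\|u_J\|=1$.

The first constant compares the means $y=Xu$ and $y'=Xv$. The second compares the second moments $yy^\top$ and $y'y'^\top$, since
$$yy^\top-y'y'^\top=\tfrac12\{(y+y')(y-y')^\top+(y-y')(y+y')^\top\}. \tag{2}$$

For nonempty $S$, let $\lambda(S)$ and $\gamma(S)$ be the minima of the constants in (1) over $T\neq S$ with $|T|\le|S|$, taking $J=S\setminus T$. Then $\lambda(\mathcal M^\star)$ is the constant in Remark 2.1 of Guo et al. (2020). It is at least the smallest $2\tau^\star$-sparse eigenvalue of $X^\top X$.

**Proposition 1** Let $\mu_S$ be the smallest eigenvalue of $X_S^\top X_S$. The constants in (1) satisfy $\gamma\ge\max\{\lambda,\sqrt{\mu_S\lambda}\}$.

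For $L\ge1$, put
$$\rho_L=\frac{\|\Sigma\|_F\sqrt L}{\gamma}+\frac{\|\Sigma\|L}{\lambda},$$
where $\rho_L$ takes the same arguments as $\gamma$ and $\lambda$.

### 2.3 Algorithm

Least squares compares $S$ with $T$ through $\mathrm{tr}\{Y^\top(P_S-P_T)Y\}$. We replace $P_S-P_T$ by the following matrix.

**Proposition 2** Fix $S,T,J$, and let $\lambda,\gamma$ be as in (1). There is a symmetric $n\times n$ matrix $A$, depending only on $X,S,T,J$, such that
$$\mathrm{tr}A=0,\qquad \mathrm{rank}\,A\le2|S\triangle T|,\qquad \|A\|\le176/\gamma,$$
and, with $c_0=1/1504$,
$$\begin{aligned}
y^\top Ay&\ge\|u_J\|^2+c_0\lambda\|Ay\|^2&&\text{for }y=Xu\text{ with }u\text{ supported on }S,\\
y^\top Ay&\le-c_0\lambda\|Ay\|^2&&\text{for }y\in V_T .
\end{aligned}\tag{3}$$

When $|S|=|T|$, the least squares choice $2(P_S-P_T)/\lambda$ also satisfies (3), but its norm can be of order $1/\lambda$. Proposition 2 reduces the norm to order $1/\gamma$, with no dependence on the model sizes.

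Define $t(S,T,J)=\mathrm{tr}(Y^\top AY)$. We omit $J$ when $J=S\setminus T$. Fix $\alpha\in(0,1/4]$, set $L=\log(d/\alpha)$, and let $C_0$ be the absolute constant in Lemma 1 of the Appendix.

**Algorithm 1** (*Unknown model size*)

*Step 1.* Reject a model $T$ if $t(S,T)>C_0|S\triangle T|\rho_L(S,T)$ for some model $S\not\subseteq T$.

*Step 2.* Return a smallest model that is not rejected.

Algorithm 1 uses $\Sigma$ only through $\|\Sigma\|_F$ and $\|\Sigma\|$. The next version does not use $\Sigma$ at all.

**Algorithm 2** (*Known model size*)

*Step 1.* Input a family $\mathcal F$ of models of size $\tau^\star$.

*Step 2.* Return the $S\in\mathcal F$ with $t(S,T)>t(T,S)$ for all other $T\in\mathcal F$.

Either algorithm returns the empty set if no model qualifies. Like exact SRLS, both enumerate models, and we make no claim of computational efficiency.

**Remark 1** *Collecting the models that survive a family of tests is an established idea (Ferrari and Yang, 2015), as is the design of quadratic tests by convex constraints (Juditsky and Nemirovski, 2020). The proof of Proposition 2 borrows the two-subspace representation of Halmos (1969) and the variational treatment of Riccati inequalities of Willems (1971). Its second step is a self-adjoint case of the admissibility criterion of Weiss (1991).*

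## 3. Theoretical Properties

### 3.1 Variable Selection Properties

**Theorem 1** (Upper Bounds) Suppose that (A1) and (A2) hold and $\tau^\star\ge1$. In each of the following cases, the selected model equals $\mathcal M^\star$ with probability at least $1-\alpha$.

(i) Algorithm 1 is used, and $\beta_{\min}^2>4C_0\rho_L(\mathcal M^\star)$.

(ii) Algorithm 2 is used, $\mathcal M^\star\in\mathcal F$, and $\beta_{\min}^2>4C_0\max_{S\in\mathcal F}\rho_L(S)$.

(iii) SRLS is used at level $\tau^\star$, and $\beta_{\min}^2>4C_0(\|\Sigma\|_F\sqrt L+\|\Sigma\|L)/\lambda(\mathcal M^\star)$.

Part (i) involves only the constants of the true model. By Proposition 1, its first term is at most of order $\|\Sigma\|_F\sqrt{L/\lambda(\mathcal M^\star)}$ when the active predictors are well conditioned.

### 3.2 Minimax Rates of Selection

Let $\mathcal P(\beta)$ consist of all pairs $(X,B)$ that satisfy (A2) and
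$$\tau^\star=\tau,\qquad \lambda(\mathcal M^\star)\ge\lambda_0,\qquad \gamma(\mathcal M^\star)\ge\gamma_0,\qquad \beta_{\min}\ge\beta .$$

**Theorem 2** (Lower Bounds) Suppose that (A1) holds, $\tau\ge2$, $d\ge\max(2\tau,C)$, $n\ge C\tau\log d$ and $0<\lambda_0\le\gamma_0\le\sqrt{\lambda_0/8}$.

(i) If
$$\beta^2\le c\left(\frac{\|\Sigma\|_F\sqrt{\log d}}{\gamma_0}+\frac{\|\Sigma\|\log d}{\lambda_0}\right),$$
then every selector $\hat{\mathcal M}$, even one that knows $\Sigma$, satisfies $\sup_{\mathcal P(\beta)}pr(\hat{\mathcal M}\ne\mathcal M^\star)\ge1/2$.

(ii) If
$$\beta^2\le c\,\frac{\|\Sigma\|_F\sqrt{\log d}+\|\Sigma\|\log d}{\lambda_0},$$
then SRLS satisfies $\sup_{\mathcal P(\beta)}pr(\hat{\mathcal M}_\tau\ne\mathcal M^\star)\ge1/2$.

Both bounds match Theorem 1 with $\alpha=1/d$. For (i) one may use Algorithm 2, with $\mathcal F$ the models of size $\tau$ that satisfy $\lambda(S)\ge\lambda_0$ and $\gamma(S)\ge\gamma_0$. The gain over SRLS therefore does not come from knowing $\Sigma$.

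Let $r=\|\Sigma\|_F^2/\|\Sigma\|^2$. The ratio of the SRLS threshold to the minimax threshold is of order
$$\max\left\{1,\ \min\left(\frac{\gamma_0}{\lambda_0},\sqrt{\frac r{\log d}}\right)\right\}.$$
It is bounded for a scalar response. It is also bounded when $\lambda_0$ is bounded below, as under Condition (C5) of Hao et al. (2021). In that case $\|\Sigma\|_F\sqrt{\log d}+\|\Sigma\|\log d$ is the limit to which their signal condition can be weakened for exact selection.

The ratio diverges when strong collinearity and many noise directions occur together. For example, take $\Sigma=I$, $pq\ge8\log d$, $\lambda_0=\log d/(pq)$ and $\gamma_0=\sqrt{\lambda_0/8}$. The minimax threshold is then of order $pq$, whereas SRLS needs $(pq)^{3/2}/\sqrt{\log d}$.

**Remark 2** *If $\hat{\mathcal M}_{\tau^\star}\ne\mathcal M^\star$, no model on the SRLS solution path equals $\mathcal M^\star$. Part (ii) therefore applies to every rule that chooses a model from this path, including the EBIC of Hao et al. (2021) with any penalty.*

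The same constants also describe individual designs. Let $\beta_*^2(X,\Sigma)$ be the infimum of the $\beta^2$ for which some selector has error probability at most $1/4$ for all $B$ with $\tau^\star\le\tau$ and $\beta_{\min}\ge\beta$. Here $B=0$ is included. For $j\in S\triangle T$, set $r_j(S,T)=\rho_1(S,T,\{j\})$ if $j\in S$, and $r_j(S,T)=\rho_1(T,S,\{j\})$ if $j\in T$. Define
$$R(X,\Sigma)=\max_{S\ne T}\ \min_{j\in S\triangle T}r_j(S,T),$$
where the maximum is over pairs of models.

**Theorem 3** (Individual Designs) Under (A1) and (A2),
$$c\,\tau^{-3}R(X,\Sigma)\le\beta_*^2(X,\Sigma)\le C\tau\log(d)\,R(X,\Sigma).$$

We do not claim that the powers of $\tau$ in Theorem 3 are sharp.

## 4. Examples

Both examples are used with errors satisfying (A1). Call a family of unit vectors *spread* if the Gram matrix of any $2\tau$ or fewer of them has smallest eigenvalue at least $1/2$. Normalized random sign vectors give a spread family of size $d$ in dimension $O(\tau\log d)$ (Baraniuk et al., 2008).

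**Example 1** *Let $n,d,\tau,\lambda_0$ be as in Theorem 2. Put $N=\lfloor(d-\tau+2)/2\rfloor$ and $\ell=\lfloor\log_2(N-1)\rfloor$. In three mutually orthogonal subspaces, take orthonormal vectors $f_*,f_0,\dots,f_\ell$ and two spread families $(e_i)_{i\le N}$ and $(e_i')_{i\le N}$. Choose $\varepsilon_1,\dots,\varepsilon_N\in\{\pm1\}^\ell$ so that $\varepsilon_2,\dots,\varepsilon_N$ include every sign vector. Set*
$$w_i=\sqrt{1-2\lambda_0}\,f_*+\sqrt{2\lambda_0}\,e_i,\qquad g_i=\frac1{\sqrt3}\Big(f_0+\frac1{\sqrt\ell}\sum_{l=1}^\ell\varepsilon_{il}f_l+e_i'\Big).$$
*The design consists of the $N$ pairs $(w_i\pm g_i)/\sqrt2$ and $d-2N$ orthonormal columns orthogonal to all these vectors. The true model consists of the first pair and $\tau-2$ of the extra columns. All its coefficient rows equal a vector $b\ne0$.*

Here all pairs have nearly the same sum, and the signal lies along that sum.

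**Proposition 3** In Example 1, $\lambda(\mathcal M^\star)\ge\lambda_0$ and $\gamma(\mathcal M^\star)\ge\sqrt{\lambda_0}$. If $\|b\|^2\le c\|\Sigma\|_F\sqrt{\log d}/\lambda_0$, then $pr(\hat{\mathcal M}_\tau\ne\mathcal M^\star)\ge1/2$.

A polynomial loss also occurs for a standard Toeplitz correlation matrix.

**Example 2** *Let $\tau^\star=\tau\ge2$, $n\ge d\ge2\tau$, $0<\epsilon\le1$ and $(X^\top X)_{jk}=\exp\{-\epsilon^2(j-k)^2/2\}$.*

**Proposition 4** In Example 2, there are constants $c_d,C_d>0$, depending only on $d$, with the following properties.

(i) Algorithm 2, run on all models of size $\tau$, is correct with probability at least $1-\alpha$ whenever
$$\beta_{\min}^2\ge C_d\{\|\Sigma\|_F\sqrt L\,\epsilon^{-(3\tau-2)}+\|\Sigma\|L\,\epsilon^{-(4\tau-2)}\}.$$

(ii) There is a $B$ with $\beta_{\min}^2\ge c_d\|\Sigma\|_F\,\epsilon^{-(4\tau-3)}$ for which $pr(\hat{\mathcal M}_\tau\ne\mathcal M^\star)\ge1/5$.

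For fixed $d$ and $\alpha$, with $\Sigma=I$ and $pq\ge\epsilon^{-2\tau}$, SRLS thus loses a factor of order at least $\epsilon^{-(\tau-1)}$.

## Appendix: Proofs

**Proof of Proposition 1.** Since $v$ may be replaced by $-v$, both $\|X(u-v)\|$ and $\|X(u+v)\|$ are at least $\sqrt\lambda$. By the triangle inequality, the larger of them is at least $\|Xu\|\ge\sqrt{\mu_S}$. This proves both bounds. By (A2), $\lambda>0$ and the minima in (1) are attained. ∎

**Proof of Proposition 2.**

*Step 1: coordinates.* Let $V_+$ and $V_-$ be the orthogonal complements of $V_{S\cap T}$ in $V_S$ and $V_T$, respectively. Enlarge the smaller one by directions orthogonal to $V_{S\cup T}$, until both have dimension $k=\max(|S\setminus T|,|T\setminus S|)$. This is possible because $|S\cup T|+\big||S|-|T|\big|\le2\tau\le n$. By (A2), $V_+\cap V_-=\{0\}$.

Choose orthonormal bases $E$ of $V_+$ and $F$ of $V_-$ with $E^\top F=\mathrm{diag}(\cos\theta_i)$ and $\theta_i\in(0,\pi/2]$. Normalize the columns of $E+F$ and $E-F$ to obtain $G$ and $H$. The matrix $[G,H]$ has orthonormal columns. With $D=\mathrm{diag}\{\tan(\theta_i/2)\}$, we have $0\prec D\preceq I$ and
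$$V_\pm=\{y_\pm(a)=Ga\pm HDa:\ a\in\mathbb R^k\}.$$

Write $y_+(a)=Xu+z$ and $y_-(a)=Xv+z'$, where $u$ is supported on $S$, $v$ is supported on $T$, and $z,z'\perp V_{S\cup T}$. Define a linear map $K$ by $Ka=u_J$. Then $\|X(u+v)\|\le2\|a\|$ and $\|X(u-v)\|\le2\|Da\|$. Hence (1) gives
$$\|Ka\|^2\le\frac4\gamma\|a\|\,\|Da\|,\qquad \|Ka\|^2\le\frac4\lambda\|Da\|^2. \tag{A.1}$$

*Step 2: an integral bound.* Write $a=\sum_{l\ge0}a_l$, where $a_l$ keeps the coordinates with $D_{ii}\in(2^{-l-1},2^{-l}]$. The first inequality in (A.1) gives
$$\|Ke^{-sD}a_l\|\le2\gamma^{-1/2}2^{-l/2}\exp(-s2^{-l-1})\|a_l\|,\qquad s\ge0.$$
Summing over $l$, squaring and integrating, we obtain
$$\int_0^\infty\|Ke^{-sD}a\|^2ds\le\frac4\gamma\sum_{l,l'}\frac{2\|a_l\|\,\|a_{l'}\|}{2^{(l-l')/2}+2^{(l'-l)/2}}\le\frac{44}\gamma\|a\|^2. \tag{A.2}$$
The last step holds because the symmetric kernel has row sums at most $1+4\sum_{i\ge1}2^{-i/2}<11$.

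*Step 3: a Riccati inequality.* For $f\in L^2([0,\infty);\mathbb R^k)$, let $x$ solve $\dot x=-Dx+f$ with $x(0)=a$. Define
$$\Phi(a)=\sup_f\int_0^\infty\Big\{\|Kx(s)\|^2-\frac8\lambda\|f(s)\|^2\Big\}ds .$$
Write $x(s)=e^{-sD}a+x_f(s)$. Each coordinate of $Dx_f$ is the convolution of a coordinate of $f$ with a probability density. Young's inequality and (A.1) therefore give $\|Kx_f\|_{L^2}^2\le(4/\lambda)\|f\|_{L^2}^2$.

The integral is thus a continuous quadratic form in $(a,f)$ that is strongly concave in $f$. Its maximizer is linear in $a$, so $\Phi(a)=a^\top Za$ for a symmetric matrix $Z$. Taking $f=0$ shows that $Z\succeq0$. The bound $\|Kx\|^2\le2\|Ke^{-sD}a\|^2+2\|Kx_f\|^2$, together with (A.2), shows that $\|Z\|\le88/\gamma$.

Now take $f$ equal to a constant $\phi$ on $[0,h]$ and optimal afterwards. Then
$$\Phi(a)\ge\int_0^h\Big\{\|Kx\|^2-\frac8\lambda\|\phi\|^2\Big\}ds+\Phi(x(h)).$$
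Subtract $\Phi(a)$, divide by $h$, and let $h\to0$. This gives
$$2a^\top ZDa\ge\|Ka\|^2-\frac8\lambda\|\phi\|^2+2a^\top Z\phi.$$
With $\phi=\lambda Za/8$ and $W=ZD+DZ$, we obtain
$$a^\top Wa\ge\|Ka\|^2+\frac\lambda8\|Za\|^2. \tag{A.3}$$

*Step 4: the matrix.* Set $A=2(GZH^\top+HZG^\top)$. It has trace zero, rank at most $2k$, and norm $2\|Z\|\le176/\gamma$. It vanishes on $V_{S\cap T}$, and
$$y_\pm(a)^\top Ay_\pm(a)=\pm2a^\top Wa .$$
We have $ZDa=Wa-DZa$ and $0\preceq W\preceq2\|Z\|I$. Using (A.3) and $\gamma\ge\lambda$,
$$\tfrac14\|Ay_\pm(a)\|^2=\|ZDa\|^2+\|Za\|^2\le2\|Wa\|^2+3\|Za\|^2\le\frac{376}\lambda\,a^\top Wa .$$
Thus $a^\top Wa$ dominates both $\|Ka\|^2$ and $c_0\lambda\|Ay_\pm(a)\|^2$.

Every $Xu\in V_S$ is the sum of an element of $V_{S\cap T}$ and some $y_+(a)$ with $Ka=u_J$. Every element of $V_T$ is the sum of an element of $V_{S\cap T}$ and some $y_-(a)$. This proves (3). ∎

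**Lemma 1** *There is an absolute constant $C_0$ with the following property. Let $k=|S\triangle T|$, $L\ge1$ and $\rho_L=\rho_L(S,T,J)$. Each of the following holds with probability at least $1-2e^{-4kL}$:*
$$t(S,T,J)\ge\|B_J\|_F^2-C_0k\rho_L\quad\text{if }\mathcal M^\star\subseteq S,\qquad t(S,T,J)\le C_0k\rho_L\quad\text{if }\mathcal M^\star\subseteq T .$$

**Proof.** With $\Theta=XB$,
$$t(S,T,J)=\mathrm{tr}(\Theta^\top A\Theta)+2\langle A\Theta,U\rangle+\mathrm{tr}(U^\top AU).$$
Put $x=4kL$. Since $\mathrm{tr}A=0$, the last term is a centered quadratic form in standard normal variables, with matrix $A\otimes\Sigma$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with probability at least $1-e^{-x}$ its absolute value is at most
$$C(\|A\|_F\|\Sigma\|_F\sqrt x+\|A\|\|\Sigma\|x)\le C'k\rho_L.$$
Here we used $\|A\|_F\le\sqrt{2k}\|A\|$ and $\gamma\ge\lambda$.

The middle term is centered normal with variance at most $4\|\Sigma\|\|A\Theta\|_F^2$. With probability at least $1-e^{-x}$, its deviation in a given direction is at most
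$$2\sqrt{2\|\Sigma\|x}\,\|A\Theta\|_F\le c_0\lambda\|A\Theta\|_F^2+\frac{2\|\Sigma\|x}{c_0\lambda}.$$
Applying (3) to each column of $\Theta$ completes the proof. ∎

**Proof of Theorem 1.** At most $d^k$ models differ from $\mathcal M^\star$ in exactly $k$ indices. Apply Lemma 1 to at most two statistics for each of them. The total failure probability is at most $\sum_{k\ge1}4d^ke^{-4kL}\le\alpha$. We work on the complementary event.

If $T\ne\mathcal M^\star$ and $|T|\le\tau^\star$, then $k=|\mathcal M^\star\triangle T|\le2|\mathcal M^\star\setminus T|$. Therefore
$$t(\mathcal M^\star,T)\ge k\{\beta_{\min}^2/2-C_0\rho_L(\mathcal M^\star,T)\}. \tag{A.4}$$

For (i), the second bound of Lemma 1 shows that $\mathcal M^\star$ is not rejected. By (A.4), every other model of size at most $\tau^\star$ is rejected.

For (ii), the right side of (A.4) exceeds $C_0k\rho_L(T)$, which is at least $t(T,\mathcal M^\star)$.

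For (iii), let $S=\mathcal M^\star$, $|T|=|S|$, $J=S\setminus T$ and $A=2(P_S-P_T)/\lambda$, with $\lambda=\lambda(S,T,J)$. This matrix has trace zero, rank at most $k$ and norm at most $2/\lambda$. For $y=Xu\in V_S$,
$$y^\top Ay=\frac2\lambda\|(I-P_T)y\|^2\ge\|u_J\|^2+\frac\lambda4\|Ay\|^2.$$
The first bound of Lemma 1, and hence (A.4), thus holds for this matrix with $\gamma$ replaced by $\lambda$. It gives $\mathrm{RSS}(T)>\mathrm{RSS}(\mathcal M^\star)$. ∎

For the lower bounds we use the following fact. Every nonzero centered Gaussian vector $\xi$ satisfies
$$pr(\|\xi\|^2\le\delta E\|\xi\|^2)\le\sqrt{e\delta}. \tag{A.5}$$
Indeed, $E\exp(-s\|\xi\|^2/E\|\xi\|^2)\le(1+2s)^{-1/2}$, and Markov's inequality with $s=1/(2\delta)$ gives (A.5).

For $h>0$, define the priors $\pi_1=N(0,h\Sigma^2/\|\Sigma\|_F^2)$ and $\pi_2=N(0,h\psi\psi^\top)$, where $\psi$ is a unit leading eigenvector of $\Sigma$. Both have mean squared norm $h$. The variance profile of $\pi_1$ is familiar from heteroscedastic signal detection (Laurent et al., 2012).

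**Lemma 2** *Let $I_1,I_2$ be disjoint finite sets. Let the $\xi_j$ be independent, with law $\pi_1$ for $j\in I_1$ and $\pi_2$ for $j\in I_2$. Fix a matrix $B_0$ and vectors $u^j,v^j\in\mathbb R^d$. Let $Q$ and $Q'$ be the marginal laws of $Y$ when $B=B_0+\sum_ju^j\xi_j^\top$ and $B=B_0+\sum_jv^j\xi_j^\top$, respectively. Then*
$$2\,\mathrm{KL}(Q,Q')\le\Big\{\frac h{\|\Sigma\|_F}\sum_{j\in I_1}\|X(u^j-v^j)\|\,\|X(u^j+v^j)\|\Big\}^2+\frac h{\|\Sigma\|}\sum_{j\in I_2}\|X(u^j-v^j)\|^2 .$$

**Proof.** For covariance matrices $\Gamma,\Gamma'\succeq I$,
$$2\,\mathrm{KL}\{N(m,\Gamma),N(m',\Gamma')\}\le\|m-m'\|^2+\|\Gamma-\Gamma'\|_F^2.$$
To see this, bound the covariance part by its symmetrization, $\mathrm{tr}\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}$.

Rotate the response so that $\Sigma=\mathrm{diag}(\sigma_i^2)$, divide column $i$ of $Y$ by $\sigma_i$, and condition on $(\xi_j)_{j\in I_2}$. The columns are then independent and Gaussian. Under the first law, column $i$ has covariance
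$$I+\frac{h\sigma_i^2}{\|\Sigma\|_F^2}\sum_{j\in I_1}(Xu^j)(Xu^j)^\top .$$
Sum the squared covariance differences over $i$, using (2) and $\sum_i\sigma_i^4=\|\Sigma\|_F^2$. The result is at most the first term of the claim. The expected squared difference of the means equals the second term. Convexity of the divergence removes the conditioning. ∎

**Proof of Theorem 2.** (i) Put $\mu=4\gamma_0^2/\lambda_0$, $\nu=2\lambda_0$ and $\omega=\sqrt{1-\mu-\nu}$. The assumptions give $2\nu\le\mu\le1/2$. Take orthonormal vectors $f_0,\dots,f_{\tau-1}$ and a spread family $e_\tau,\dots,e_d$ orthogonal to them. Let the columns of $X$ be
$$x_l=f_l\quad(1\le l<\tau),\qquad x_i=\omega f_1+\sqrt\mu f_0+\sqrt\nu e_i\quad(\tau\le i\le d).$$
For a $2\tau$-sparse vector $w$, put $s=\sum_{i\ge\tau}w_i$. Then
$$\|Xw\|^2\ge(w_1+\omega s)^2+\mu s^2+\sum_{1<l<\tau}w_l^2+\lambda_0\sum_{i\ge\tau}w_i^2 .$$
The first two terms sum to at least $\mu(w_1^2+s^2)/3$. Hence the smallest $2\tau$-sparse eigenvalue is at least $\lambda_0$. Moreover, each model $S_i=\{1,\dots,\tau-1,i\}$ has $\mu_{S_i}\ge\mu/3$. Proposition 1 gives $\gamma(S_i)\ge\gamma_0$.

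Under hypothesis $i$, set $b_i=\xi$, $b_1=b_0-\omega\xi$, and $b_l=b_0$ for $1<l<\tau$, where $b_0$ is a fixed vector. The random part of $XB$ is $y_i\xi^\top$, with $y_i=\sqrt\mu f_0+\sqrt\nu e_i$. These vectors satisfy
$$\|y_i-y_{i'}\|^2\le8\lambda_0,\qquad \|y_i-y_{i'}\|\,\|y_i+y_{i'}\|\le16\gamma_0 .$$

Let $h=c_1\max\{\|\Sigma\|_F\sqrt{\log d}/\gamma_0,\ \|\Sigma\|\log d/\lambda_0\}$. Draw $\xi$ from $\pi_1$ if the first entry is the larger, and from $\pi_2$ otherwise. There are $N\ge d/2$ hypotheses. For a small absolute constant $c_1$, Lemma 2 bounds all pairwise divergences by $(\log N)/10$. By Fano's inequality, the average error probability is at least $0.9-\log2/\log N\ge0.8$.

Suppose that $\beta^2\le h/400$ and that $\|b_0\|$ is sufficiently large. By (A.5), each prior gives $\mathcal P(\beta)$ probability at least $0.9$. The supremum of the error probability over $\mathcal P(\beta)$ is therefore at least $0.7$.

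(ii) If $\|\Sigma\|\log d\ge\|\Sigma\|_F\sqrt{\log d}$, the claim follows from (i). Otherwise it follows from Proposition 3, which is proved below. ∎

**Proof of Theorem 3.** Write $R=R(X,\Sigma)$.

*Upper bound.* Let $L=\log(4d)$ and $\beta^2>4C_0\tau LR$. For each unordered pair of models, choose an index $j$ that minimizes $r_j$, and label the pair so that $j\in S\setminus T$. Declare $S$ the winner if $t(S,T,\{j\})>\beta^2/2$, and $T$ otherwise. Since $\rho_L\le L\rho_1$, the deviation in Lemma 1 is at most $2C_0\tau LR<\beta^2/2$. The union bound used for Theorem 1 shows that, with probability at least $3/4$, the true model wins all its comparisons. Select the model with this property.

*Lower bound.* Let $S,T$ attain the maximum that defines $R$, and put $k=|S\triangle T|$. For $j\in S\triangle T$, denote the constants appearing in $r_j$ by $\gamma_j$ and $\lambda_j$. Since $r_j\ge R$, either $\gamma_j\le2\|\Sigma\|_F/R$ or $\lambda_j\le2\|\Sigma\|/R$. Put $j$ in $I_1$ in the first case and in $I_2$ otherwise.

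Let $u^j$, supported on $S$, and $v^j$, supported on $T$, attain the corresponding minimum. Thus $|u^j_j|=1$ if $j\in S$, and $|v^j_j|=1$ if $j\in T$. Let $B_0$ have rows $b_0$ on $S\cap T$ and zero rows elsewhere. With $h=R/(100k)$, Lemma 2 gives $2\,\mathrm{KL}(Q,Q')\le0.0204$. By Pinsker's inequality, the total variation distance is below $0.1$.

Under the first prior, each row indexed by $S\setminus T$ is centered Gaussian with mean squared norm at least $h$. The same holds for $T\setminus S$ under the second prior. Take $\beta^2=h/(400k^2)$ and $\|b_0\|$ large. By (A.5), the first prior gives support $S$ and $\beta_{\min}\ge\beta$ with probability at least $0.9$. The second does the same for $T$.

A selector with uniform error at most $1/4$ would thus distinguish $Q$ from $Q'$ with error probabilities summing to at most $0.7$. The total variation bound forces this sum to exceed $0.9$. Hence $\beta_*^2\ge R/(40000k^3)$, and $k\le2\tau$. ∎

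**Proof of Proposition 3.** Within each pair, the change from $(w_i\pm g_i)/\sqrt2$ to $(w_i,g_i)$ is orthogonal. For $2\tau$-sparse vectors $s,s'$,
$$\Big\|\sum_is_iw_i+\sum_is_i'g_i\Big\|^2\ge\lambda_0\|s\|^2+\tfrac16\|s'\|^2.$$
Since $\lambda_0\le1/8$, this gives (A2) and $\lambda(\mathcal M^\star)\ge\lambda_0$. The true columns are orthonormal, so Proposition 1 gives $\gamma(\mathcal M^\star)\ge\sqrt{\lambda_0}$.

Let $T_i$ be the true model with its first pair replaced by the $i$th pair. Then
$$\mathrm{RSS}(\mathcal M^\star)-\mathrm{RSS}(T_i)=\big(\|U^\top g_i\|^2-\|U^\top g_1\|^2\big)-\big(\|Y^\top w_1\|^2-\|Y^\top w_i\|^2\big). \tag{A.6}$$
Put $\zeta_l=U^\top f_l$. Choose the first $i\ge2$ with $\varepsilon_{il}=\mathrm{sign}\langle\zeta_l,\zeta_0\rangle$ for all $1\le l\le\ell$. The $O_p$ bounds below follow from Chebyshev's inequality and are uniform in all parameters.

The index $i$ is independent of the noise in the span of the $w$'s. Given $i$, the second bracket of (A.6) has mean
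$$m_0=2\|b\|^2(1-\langle w_1,w_i\rangle^2)\le16\lambda_0\|b\|^2$$
and variance at most $4\|\Sigma\|m_0+4\|\Sigma\|_F^2$. It is therefore at most $32\lambda_0\|b\|^2+O_p(\|\Sigma\|_F)$. Also, $\|U^\top g_1\|^2=\mathrm{tr}\Sigma+O_p(\|\Sigma\|_F)$.

Condition on $\zeta_0$, and put $\varsigma=\|\Sigma^{1/2}\zeta_0\|$ and $z=\Sigma\zeta_0/\varsigma$. Then $\|z\|^2\le\|\Sigma\|$ and $\langle z,\zeta_0\rangle=\varsigma$. We can write $\zeta_l=\eta_lz+\zeta_l'$, where $\eta_l=\langle\zeta_l,\zeta_0\rangle/\varsigma$ is standard normal and $\zeta_l'\sim N(0,\Sigma-zz^\top)$ is independent of it. Consequently,
$$\sqrt3\,U^\top g_i=\zeta_0+\kappa z+\zeta'',\qquad \kappa=\ell^{-1/2}\sum_{l=1}^\ell|\eta_l|,\qquad \zeta''\sim N(0,2\Sigma-zz^\top).$$
Expanding the square and using $\kappa^2\|z\|^2+2\kappa\langle z,\zeta''\rangle\ge-\langle z/\|z\|,\zeta''\rangle^2$, we get
$$3\|U^\top g_i\|^2\ge\|\zeta_0+\zeta''\|^2+2\kappa\varsigma-\langle z/\|z\|,\zeta''\rangle^2=3\,\mathrm{tr}\Sigma+2\kappa\varsigma+O_p(\|\Sigma\|_F).$$

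By (A.5), $\varsigma\ge\|\Sigma\|_F/20$ with probability at least $0.9$. Moreover, $\kappa\ge\sqrt\ell/2$ with probability tending to one as $d\to\infty$. On these events, (A.6) is at least
$$\|\Sigma\|_F\sqrt\ell/60-32\lambda_0\|b\|^2-O_p(\|\Sigma\|_F).$$
Since $\ell\asymp\log d$, (A.6) is positive with probability at least $1/2$ when $c$ is small and $d$ is large. ∎

**Proof of Proposition 4.** The design constants and principal angles depend only on the Gram matrix. To compute them, we may take $x_j=e^{-\epsilon^2j^2/2}\varphi(\epsilon j)$, where $\varphi(s)=(s^l/\sqrt{l!})_{l\ge0}\in\ell^2$.

(i) Keep the first $k$ coordinates and invert a Vandermonde matrix. This shows that the smallest $k$-sparse eigenvalue is at least $c_d\epsilon^{2k-2}$. Every $S$ of size $\tau$ therefore has $\lambda(S)\ge c_d\epsilon^{4\tau-2}$ and, by Proposition 1, $\gamma(S)\ge c_d\epsilon^{3\tau-2}$. Now apply Theorem 1(ii).

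(ii) Let $S$ and $T$ be the odd and even indices in $\{1,\dots,2\tau\}$. Let $u$ and $v$ have entries $\binom{2\tau-1}{j-1}e^{\epsilon^2j^2/2}\ge1$ on $S$ and $T$, respectively. The first $2\tau-1$ coordinates of $X(u-v)$ vanish, so $\|X(u-v)\|^2\le C_d\epsilon^{4\tau-2}$.

Let $y\in V_S$ be the divided difference of $\varphi$ at the nodes $\epsilon j$, $j\in S$. Define $z$ by $\langle z,\varphi(s)\rangle=\prod_{j\in T}(s-\epsilon j)$. Both vectors have norm at most $C_d$, and $z\perp V_T$. The divided difference of a monic polynomial of degree $\tau$ at $\tau$ nodes is the sum of the nodes minus the sum of the roots. Hence $\langle z,(P_S-P_T)y\rangle=-\tau\epsilon$, and $\|P_S-P_T\|_F\ge c_d\epsilon$.

Take $B=ub^\top$, so that $\beta_{\min}\ge\|b\|$. Then
$$\mathrm{RSS}(T)-\mathrm{RSS}(S)=m_0+Q_1+Q_2,$$
where $0\le m_0\le C_d\|b\|^2\epsilon^{4\tau-2}$, the term $Q_1$ is linear in $U$, and $Q_2=\mathrm{tr}\{U^\top(P_S-P_T)U\}$.

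The nonzero eigenvalues of $P_S-P_T$ are $\pm\sin\theta_i$, so $Q_2$ is symmetrically distributed. Its standard deviation $\varsigma$ is at least $c_d\epsilon\|\Sigma\|_F$. The inequality of Carbery and Wright (2001) gives $pr(|Q_2|\le\delta\varsigma)\le C\sqrt\delta$. Thus $pr(Q_2<-m_0)\ge2/5$ when $\|b\|^2=c_d\|\Sigma\|_F\epsilon^{-(4\tau-3)}$ with $c_d$ small enough.

Replacing $U$ by $-U$ preserves $Q_2$ and reverses the sign of $Q_1$. Therefore $pr(Q_2<-m_0,\ Q_1\le0)\ge1/5$. On this event $T$ fits better than the true model. ∎
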